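# Lower bounds on the number of multivariate logistic parameters in bi-directed graph models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete bi-directed graph models are often simplified by setting higher-order multivariate logistic parameters to zero. We show that this cannot give a parsimonious model when one variable depends weakly on many independent ones. Suppose that a node has $n$ pairwise non-adjacent neighbours, that the one-way marginal probabilities are bounded away from zero, and that each neighbour has a marginal log odds-ratio with the node of absolute value at least a constant times $n^{-1/2}$. For large $n$, every such distribution has at least $\exp(c\sqrt n\log n)$ nonzero parameters of order at least $c\sqrt n$. For binary variables with uniform exchangeable neighbours, under a growth condition on the conditional logit, the bounds become $2^{cn}$ and $cn$, which is optimal apart from $c$. On a star, the disconnected set parameterization attains such associations with $n+1$ nonzero parameters, but it obeys the same lower bounds once an isolated node is added.

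## 1. Introduction

The subject of this paper is the extent to which a model of marginal independence for categorical variables can be simplified by further zero constraints. Lupparelli, Marchetti and Bergsma (2009) showed that a discrete bi-directed graph model is obtained by setting to zero the multivariate logistic parameters (Glonek and McCullagh, 1995) of the disconnected sets of the graph. They also introduced a second parameterization, which uses only the disconnected sets and the full table as margins. Both leave a block of free parameters for each connected set, and even a tree may have exponentially many connected sets. These authors therefore proposed reduced models, in which some higher-order parameters of connected sets vanish as well.

The following situation is a natural test of the proposal. A binary response $X_0$ follows a logistic regression on $n$ independent uniform binary variables, with all coefficients of order $n^{-1/2}$. No single variable matters much, but together they account for a fixed share of the variance of the response. The graph is a star, and the marginal log odds-ratios on its edges are also of order $n^{-1/2}$. One may hope that a small reduced model contains some distribution with roughly these two-way margins, even if it does not contain the true one.

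We prove that it does not. If the one-way probabilities stay away from zero, any distribution in the star model with associations of this strength has at least $\exp(c\sqrt n\log n)$ nonzero multivariate logistic parameters of order at least $c\sqrt n$. The variables need not be binary, the pattern of zeros is arbitrary, and nothing is assumed about the retained higher-order parameters. For a class of exchangeable binary distributions, which includes the regression above with equal coefficients, we obtain the sharp rates $2^{cn}$ and $cn$.

The multivariate logistic parameters are known to be variation dependent (Bergsma and Rudas, 2002), and Qaqish and Ivanova (2006) give an algorithm for checking whether a particular vector comes from a distribution. Evans and Richardson (2013) extend the parameterization to mixed graphs, determine when it is variation independent, and develop its use for sparse modelling; see Rudas and Bergsma (2023) for a review. These results do not say how many parameters are needed for given two-way margins, and we know of no earlier lower bound of this kind. The nearest analogue is the restriction found by Bahadur (1961) on the correlations in his additive expansion, when it is truncated after the second order.

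The proof represents the parameters as coefficients of a polynomial which is close to the logarithm of a ratio of entire functions. Theorems of Picard and Borel force this logarithm to have a branch point, which a polynomial of low degree cannot imitate. The underlying conflict between logistic functions and entire functions was used by Stefanski (1989) to rule out unbiased estimators in measurement error models. Here it has to be made quantitative for a finite table, with exponentially small errors.

Section 2 sets out the models and the assumptions. Section 3 studies a generating function for the parameters, and Section 4 derives the lower bounds from it. Section 5 compares the two parameterizations in two examples, and Section 6 discusses what remains open.

## 2. Reduced bi-directed graph models

Let $G=(V,E)$ be a bi-directed graph and let $X_v$, $v\in V$, take values in $\mathcal I_v=\{1,\dots,b_v\}$. All distributions are strictly positive. A distribution belongs to the *bi-directed graph model* of $G$ if, for every set of nodes, the sub-vectors indexed by its connected components are mutually independent (Richardson, 2003; Drton and Richardson, 2008).

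For $L\subseteq M\subseteq V$, the log-linear parameters of the effect $L$ in the margin $M$, with level 1 as baseline, are
$$
\lambda^M_L(i_L)=\sum_{A\subseteq L}(-1)^{|L\setminus A|}\log p_M(i_A,1_{M\setminus A}).
$$
The multivariate logistic parameters are the vectors $\eta^M=\lambda^M_M$. We write $|\eta^M|$ for the largest absolute value of a component. The model of $G$ is defined by $\eta^D=0$ for all disconnected sets $D$ (Lupparelli et al., 2009).

**Definition 2.1.** A *reduced model* is obtained from a bi-directed graph model by setting any further multivariate logistic parameters to zero. The *order* of $\eta^M$ is $|M|$. The *size* of a distribution is the number of nonempty sets $M$ with $\eta^M\ne0$, and its *order* is the largest order of a nonzero parameter.

A reduced model has at least as many free parameters as the size of any distribution that it contains.

Throughout the paper we consider a distribution in the model of $G$, a node $0$, and a set $J$ of $n$ pairwise non-adjacent neighbours of $0$. The variables $X_j$, $j\in J$, are then mutually independent. We always assume that, for a fixed $\alpha>0$,
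$$
P(X_v=i)\ge\alpha\qquad\text{for all } v\in\{0\}\cup J,\ i\in\mathcal I_v. \tag{1}
$$
In particular, these variables have at most $1/\alpha$ levels. We abbreviate $\{0\}\cup T$ to $0T$ and put $\beta_j=|\eta^{0j}|$.

For a level $\ell$ of $X_0$ and $T\subseteq J$, let
$$
p_\ell=P(X_0=\ell),\qquad F_\ell(x_T)=P(X_0=\ell\mid X_T=x_T)/p_\ell .
$$
The orthogonal decomposition of Hoeffding (1948) gives functions $a_{\ell,U}(x_U)$, with mean zero in each argument, such that
$$
F_\ell(x_T)=1+\sum_{\emptyset\ne U\subseteq T}a_{\ell,U}(x_U)\qquad\text{for all }T\subseteq J .
$$
Let $A_T=\max_{\ell,x_T}|a_{\ell,T}(x_T)|$. By orthogonality, $\sum_T E\,a_{\ell,T}^2\le E\,F_\ell(X_J)^2\le1/\alpha$. Every cell of the margin $T$ has probability at least $\alpha^{|T|}$, so summing over $\ell$ gives
$$
\sum_{\emptyset\ne T\subseteq J}\alpha^{|T|}A_T^2\le\alpha^{-2},\qquad\text{and hence}\qquad\sum_{j\in J}A_j^2\le\alpha^{-3}. \tag{2}
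$$
Small log odds-ratios are comparable with the first-order terms of the decomposition.

**Lemma 1.** *(a) If $A_j\le1/2$, then $\beta_j\le8A_j$.*

*(b) If $\beta_j\le1/4$, there is a level $i_j\ne1$ such that $\sum_\ell|a_{\ell,j}(i_j)-a_{\ell,j}(1)|\ge\beta_j/e$.*

*Proof.* Each component of $\eta^{0j}$ is an alternating sum of four terms $\log\{1+a_{\ell,j}(i)\}$, which gives (a).

Under the assumption of (b), every log odds-ratio of the table $0j$ is at most 1 in absolute value. Thus $p_{0j}(\ell,i)p_{0j}(\ell',i')\ge e^{-1}p_{0j}(\ell,i')p_{0j}(\ell',i)$. Summing over $\ell'$ and $i'$ gives $1+a_{\ell,j}(i)\ge e^{-1}$. On this range the logarithm has Lipschitz constant $e$. Apply this to a component $\eta^{0j}(\ell,i_j)$ of absolute value $\beta_j$. ∎

## 3. Generating functions of the parameters

### 3.1. An expansion in central moments

Fix a subset $S\subseteq J$ and, for each $j\in S$, a level $i_j\neq1$ and a sign $\sigma_j=\pm1$. In this section all sets $T$ are nonempty subsets of $S$.

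Add to each $\mathcal I_j$ a symbol $*$, meaning that $X_j$ is not observed. We regard $F_\ell$ as a function on $\prod_{j\in S}(\mathcal I_j\cup\{*\})$, by conditioning on the observed coordinates only. Put $a_{\ell,T}=0$ whenever a coordinate in $T$ equals $*$. Then $F_\ell=1+\sum_Ta_{\ell,T}$ on the whole extended table.

For $t\in\mathbb C$, let $\nu_t$ denote integration with respect to the product of the complex measures
$$
\delta_*+t\sigma_j(\delta_{i_j}-\delta_1),\qquad j\in S,
$$
where $\delta_x$ is a unit mass at $x$. Each factor has total mass one. Therefore $\nu_t(1)=1$, and $\nu_t$ is multiplicative on functions of disjoint sets of coordinates. If $\varphi$ depends only on the coordinates in $T$, then
$$
|\nu_t(\varphi)|\le(1+2|t|)^{|T|}\max|\varphi|. \tag{3}
$$
If $\varphi$ also vanishes whenever one of these coordinates is $*$, then $1+2|t|$ may be replaced by $2|t|$.

Define the polynomials
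$$
g_\ell(t)=\nu_t(F_\ell),\qquad P_\ell(t)=\nu_t(\log F_\ell).
$$
They satisfy $g_\ell(0)=1$ and $\sum_\ell p_\ell g_\ell=1$. Expanding the product measure gives, for $\ell\ne1$,
$$
P_\ell(t)-P_1(t)=\sum_{T}\Big(\prod_{j\in T}\sigma_j\Big)\eta^{0T}(\ell,i_T)\,t^{|T|}. \tag{4}
$$
We compare $P_\ell$ with $\log g_\ell$ as in the delta method, by means of
$$
N_{\ell,m}(t)=\nu_t\big\{(F_\ell-g_\ell(t))^m\big\},\qquad
H_{\ell,K}(t)=\sum_{m=2}^K\frac{(-1)^{m-1}}{m}\,\frac{N_{\ell,m}(t)}{g_\ell(t)^m}.
$$
The function $H_{\ell,K}$ is rational, with finite poles only at zeros of $g_\ell$.

Two conditions will be imposed on $S$. For some $\gamma>0$,
$$
\sum_{|T|=m}A_T\le\frac{100^{-m}}{\sqrt{m!}}\quad\text{for all }m\ge1, \tag{5}
$$
$$
\max_\ell|g_\ell'(0)|\ge\gamma. \tag{6}
$$
The influence of individual variables is measured, for $R\ge1$, by
$$
I_j(R)=\sum_{T\ni j}A_TR^{|T|},\qquad\iota(R)=\sum_{j\in S}I_j(R)^2 .
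$$

**Lemma 2.** *Assume (5).*

*(a) For $|t|\le1$ and $K\ge2$,*
$$
|g_\ell-1|\le1/49,\qquad|P_\ell|\le1/48,\qquad|P_\ell-\log g_\ell-H_{\ell,K}|\le2^{-K}.
$$

*(b) Let $\tau\ge1$ and $R=(1+2\tau)^2$. There is a constant $C_\tau$, depending only on $\tau$, such that for $|t|\le\tau$, $m\ge2$ and $m\,\iota(R)\le1$,*
$$
|N_{\ell,m}(t)|\le\big[C_\tau\{m\,\iota(R)\}^{1/4}\big]^m .
$$

*Proof.* We omit the index $\ell$.

(a) By (5), $|F-1|\le1/99$ and $\sum_T2^{|T|}A_T\le1/49$. A product $a_{T_1}\cdots a_{T_m}$ vanishes when a coordinate in $\bigcup_iT_i$ is $*$. The second form of (3) therefore gives
$$
|\nu_t\{(F-1)^m\}|\le49^{-m}.
$$
This proves the first two bounds and, by the binomial theorem, $|N_m|\le(2/49)^m$. Now apply $\nu_t$ to the convergent series for $\log F-\log g=\log\{1+(F-g)/g\}$. Since $N_1=0$ and $|N_m/g^m|\le24^{-m}$, the third bound follows.

(b) Let $\tilde a_T=a_T-\nu_t(a_T)$, so that $|\tilde a_T|\le(1+2\tau)^{|T|}A_T$ and
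$$
N_m=\sum_{T_1,\dots,T_m}\nu_t(\tilde a_{T_1}\cdots\tilde a_{T_m}).
$$
By (3), each term has modulus at most $\prod_iA_{T_i}R^{|T_i|}$. By multiplicativity, it vanishes if some $T_i$ is disjoint from all the others.

For any remaining term, the intersection graph of $T_1,\dots,T_m$ has no isolated vertex. Colour a spanning forest of this graph properly with two colours, and let $D$ be the smaller class. Then $d=|D|\le m/2$, and each $T_i$ with $i\notin D$ meets $W=\bigcup_{i\in D}T_i$.

Fix $D$ and the sets $T_i$, $i\in D$, and write $\iota=\iota(R)$. The sum over each of the other sets contributes at most $\sum_{j\in W}I_j(R)\le(|W|\iota)^{1/2}$. Using $x\le e^x$, these sums together contribute at most
$$
(m\iota)^{(m-d)/2}(|W|/m)^{(m-d)/2}\le(m\iota)^{m/4}e^{|W|/2}\le(m\iota)^{m/4}\prod_{i\in D}2^{|T_i|}.
$$
By (5), the sum over each $T_i$ with $i\in D$ now contributes at most $\mu=\sum_{r\ge0}(R/50)^r/\sqrt{r!}$. There are at most $2^m$ choices of $D$, so we may take $C_\tau=2\mu$. ∎

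### 3.2. Continuation around a branch point

Part (b) of Lemma 2 holds on discs much larger than the one where $P_\ell$ is known to be close to $\log g_\ell$. To exploit it we use two classical results.

*Borel's theorem* (Lang, 1987, Ch. VII). Suppose that finitely many entire functions without zeros sum to zero. If they are divided into classes of mutually proportional functions, then each class sums to zero.

*The two-constants theorem* (Ransford, 1995, §4.3). Let $\Omega\subset\mathbb C$ be a bounded connected open set containing the disc $|t|\le1/4$ and a compact set $\Gamma$. There is $\omega\in(0,1)$ such that every bounded holomorphic $\varphi$ on $\Omega$ satisfies
$$
\max_\Gamma|\varphi|\le\Big(\max_{|t|\le1/4}|\varphi|\Big)^{\omega}\Big(\sup_\Omega|\varphi|\Big)^{1-\omega}. \tag{7}
$$
The inequality remains true when $\omega$ is decreased.

**Lemma 3.** *There are $\tau\ge2$, $\rho>0$ and $\omega\in(0,1)$, depending only on $\alpha$ and $\gamma$, with the following property. If (5) and (6) hold, there exist levels $\ell_1,\ell_2$, an open set $\Omega\subseteq\{|t|<\tau-1\}$ containing the disc $|t|\le1/4$, and a circle $\Gamma\subset\Omega$ of radius at most 1, such that:*

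*(i) $|g_{\ell_1}|\ge2\rho$ and $|g_{\ell_2}|\ge2\rho$ on $\Omega$;*

*(ii) inside $\Gamma$, $g_{\ell_1}$ has a zero and $g_{\ell_2}$ has none;*

*(iii) inequality (7) holds.*

*Proof.* For each $b\le1/\alpha$, consider the tuples $(g_1,\dots,g_b)$ of entire functions with the following properties:

- $g_\ell(0)=1$, and the $m$th Taylor coefficients are bounded by $50^{-m}/\sqrt{m!}$;
- condition (6) holds;
- $\sum_\ell p_\ell g_\ell=1$ for some probability vector with all $p_\ell\ge\alpha$.

This family is compact under locally uniform convergence. By (5) and (6), it contains every tuple to which the lemma applies.

Fix a member of the family. If no $g_\ell$ had a zero, Borel's theorem would apply to $-1,p_1g_1,\dots,p_bg_b$. A class not containing $-1$ would have a positive sum at $t=0$, so there would be only one class. All the $g_\ell$ would then be constant, contrary to (6).

Hence some $g_{\ell_1}$ vanishes at a point $t_0$. Since $\sum_\ell p_\ell g_\ell=1$, some $g_{\ell_2}$ does not vanish there. A small circle $\Gamma$ about $t_0$ satisfies (ii) and avoids the zeros of $g_{\ell_1}g_{\ell_2}$. These zeros are isolated and lie outside the unit disc. We can therefore choose a bounded connected open set $\Omega$ which contains $\Gamma$ and the disc $|t|\le1/4$, and whose closure avoids them. Then (i) and (iii) hold for suitable constants.

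After halving $\rho$, the same choices work on a neighbourhood of the given tuple, by Rouché's theorem. Finitely many neighbourhoods cover the family, and this gives uniform constants. ∎

The next lemma shows that the coefficients in (4) cannot be very small over a whole range of orders.

**Lemma 4.** *There are an integer $C_0\ge2$ and constants $R\ge1$, $c_0>0$, depending only on $\alpha$ and $\gamma$, with the following property. If (5) and (6) hold, and $k$ is a positive integer with $C_0k\,\iota(R)\le c_0$, then*
$$
\sum_{T\subseteq S,\ k\le|T|\le C_0k}|\eta^{0T}|>2^{-C_0k}. \tag{8}
$$

*Proof.* Take the objects of Lemma 3 and let $R=(1+2\tau)^2$. Choose $c_0\le1$ with $C_\tau c_0^{1/4}\le\rho/2$. Put $K=C_0k$, where $C_0$ will be fixed at the end, and write $H_\ell=H_{\ell,K}$.

By Lemma 2(a) and Cauchy's inequality, all coefficients of $P_{\ell_1}-P_{\ell_2}$ have modulus at most 1. Let $Q$ be the part of this polynomial of degree less than $k$, and consider the rational function
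$$
\varphi=Q'-\frac{g_{\ell_1}'}{g_{\ell_1}}+\frac{g_{\ell_2}'}{g_{\ell_2}}-H_{\ell_1}'+H_{\ell_2}' .
$$

First we bound $\varphi$ on $\Omega$. By Lemma 2(b), $|H_\ell|\le1$ wherever $|t|\le\tau$ and $|g_\ell|\ge\rho$. By (5), $g_\ell'$ is uniformly bounded on $|t|\le\tau$. For $\ell=\ell_1,\ell_2$, each point of $\Omega$ is therefore the centre of a disc of fixed radius on which $|H_\ell|\le1$. Thus $H'_{\ell_1}$ and $H'_{\ell_2}$ are uniformly bounded on $\Omega$. Since $|Q'|\le k^2\tau^k$ there,
$$
\sup_\Omega|\varphi|\le C_1^k,
$$
where $C_1\ge1$ depends on $\alpha$ and $\gamma$ but not on $C_0$.

Next, $Q'$, $H'_{\ell_1}$ and $H'_{\ell_2}$ integrate to zero around $\Gamma$. By the argument principle and (ii), $\oint_\Gamma\varphi$ is a nonzero integer multiple of $2\pi\mathrm i$. Hence $\max_\Gamma|\varphi|\ge1$.

Finally, suppose that (8) fails, and let $|t|\le1/2$. By (4), the terms of $P_{\ell_1}-P_{\ell_2}$ of degrees $k,\dots,K$ contribute at most $2\cdot2^{-K}$. Those of higher degree contribute at most $2^{-K}$. Lemma 2(a) gives
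$$
|Q-\log g_{\ell_1}+\log g_{\ell_2}-H_{\ell_1}+H_{\ell_2}|\le5\cdot2^{-K}.
$$
By Cauchy's inequality, $|\varphi|\le20\cdot2^{-K}$ for $|t|\le1/4$. Now (7) yields
$$
1\le(20\cdot2^{-C_0k})^\omega\,C_1^k .
$$
If $C_0$ is large enough, this is false for every $k\ge1$. ∎

## 4. Lower bounds for reduced models

### 4.1. General categorical variables

The full set $J$ need not satisfy (5). The main result is obtained by applying Lemma 4 to a random subset of $J$. This is possible because the parameters are upward compatible, that is, unchanged by marginalization.

**Proposition 1.** *For all $\alpha,\kappa>0$ there is an integer $C=C(\alpha,\kappa)$ with the following property. Let $J$ be a set of pairwise non-adjacent neighbours of the node $0$. Suppose that a distribution in the bi-directed graph model satisfies (1) and*
$$
\max_{j\in J}\beta_j\le\beta,\qquad\sum_{j\in J}\beta_j^2\ge\kappa^2 .
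$$
*Then, for every integer $k$ with $1\le k\le1/(C\beta)$, at least $\beta^{-k}$ sets $T\subseteq J$ with $k\le|T|\le Ck$ have $\eta^{0T}\ne0$. Moreover,*
$$
\sum_{T\subseteq J,\ k\le|T|\le Ck}|\eta^{0T}|\prod_{j\in T}\beta_j\ \ge\ 2^{-Ck}. \tag{9}
$$

*Proof.* The statement is empty unless $\beta\le1/C$. We may thus assume that $\beta$ is smaller than any given positive constant depending on $\alpha$ and $\kappa$. Put
$$
\bar\beta=\Big(\sum_j\beta_j^2\Big)^{1/2},\qquad\theta=\min\Big\{\frac{\alpha^{3/2}}{1600},\frac\kappa2\Big\},\qquad q_j=\frac{\theta\beta_j}{\bar\beta}.
$$
Then $q_j\le\beta_j/2$ and $\sum_jq_j^2=\theta^2\le1$. Form $S$ by including each $j\in J$ independently with probability $q_j$. We check the three hypotheses of Lemma 4 in turn.

*Condition (5).* By (2) and the Cauchy–Schwarz inequality,
$$
E\sum_{T\subseteq S,\,|T|=m}A_T=\sum_{T\subseteq J,\,|T|=m}A_T\prod_{j\in T}q_j\le\alpha^{-1-m/2}\frac{\theta^m}{\sqrt{m!}}\le\frac{1600^{-m}}{\sqrt{m!}} .
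$$
By Markov's inequality, (5) fails with probability at most $\sum_{m\ge1}16^{-m}=1/15$.

*Condition (6).* Choose the levels $i_j$ as in Lemma 1(b), and put $d_{\ell j}=a_{\ell,j}(i_j)-a_{\ell,j}(1)$. Then $\sum_\ell\sum_jq_j|d_{\ell j}|\ge\theta\bar\beta/e$. With $\gamma=\alpha\theta\kappa/(2e)$, some level $\ell$ therefore satisfies $\sum_jq_j|d_{\ell j}|\ge2\gamma$.

For this level, choose the signs so that $\sigma_jd_{\ell j}\ge0$. Then $g_\ell'(0)=\sum_{j\in S}|d_{\ell j}|$. Its mean is at least $2\gamma$ and, by (2), its variance is at most $4\beta\alpha^{-3}$. For small $\beta$, Chebyshev's inequality shows that (6) fails with probability at most $1/8$.

*The influences.* Let $C_0$, $R$ and $c_0$ be given by Lemma 4 for this $\gamma$. Put $x_T=(\alpha/2)^{|T|/2}A_T$ and $L=R(2/\alpha)^{1/2}$. For $j\in S$,
$$
I_j(R)=L\sum_{U\subseteq S\setminus\{j\}}x_{U\cup\{j\}}L^{|U|}.
$$
Hence $E\{I_j(R)^2\mid j\in S\}$ equals $L^2$ times the quadratic form in the vector $(x_{U\cup\{j\}})_{U\subseteq J\setminus\{j\}}$ with matrix
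$$
\bigotimes_{i\in J\setminus\{j\}}\begin{pmatrix}1&Lq_i\\Lq_i&L^2q_i\end{pmatrix}.
$$
Each factor is positive semi-definite. For small $\beta$ we have $L^2q_i\le1/2$, and then its largest eigenvalue is at most $1+2L^2q_i^2$. The product therefore has norm at most $e^{2L^2}$. Using $|T|2^{-|T|}\le1$ and (2), we obtain
$$
E\,\iota(R)\le\beta L^2e^{2L^2}\sum_{T\ne\emptyset}|T|x_T^2\le\beta L^2e^{2L^2}\alpha^{-2}.
$$
Thus $\iota(R)\le C_2\beta$ with probability at least $7/8$, where $C_2$ depends only on $\alpha$ and $\kappa$.

Take $C\ge\max\{C_0,\,C_0C_2/c_0\}$. With probability greater than $1/2$, all the hypotheses of Lemma 4 hold, and so does (8). On the other hand, for $|T|\ge k$,
$$
P(T\subseteq S)\le\tfrac12\prod_{j\in T}\beta_j\le\tfrac12\beta^k .
$$
Taking the expectation of the left side of (8) gives (9). When (8) holds, $S$ contains a set $T$ with $k\le|T|\le Ck$ and $\eta^{0T}\ne0$. By the union bound, there must be at least $\beta^{-k}$ such sets in $J$. ∎

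In particular, in a distribution of order $s$, the neighbours with $\beta_j\le1/(Cs)$ satisfy $\sum\beta_j^2<\kappa^2$, however many of them there are. The next result expresses the bound in terms of $n$ and requires no upper bound on the associations.

**Proposition 2.** *For all $\alpha,\varepsilon>0$ there are $c>0$ and $n_0$ with the following property. Let the node $0$ have a set $J$ of $n\ge n_0$ pairwise non-adjacent neighbours. Suppose that a distribution in the model satisfies (1), and that $|\eta^{0j}|\ge\varepsilon/\sqrt n$ for at least $\varepsilon n$ nodes $j\in J$. Then it has at least $\exp(c\sqrt n\log n)$ nonzero parameters $\eta^{0T}$, $T\subseteq J$, of order at least $c\sqrt n$.*

*Proof.* By (2), at most $\varepsilon n/2$ nodes have $A_j^2>2/(\alpha^3\varepsilon n)$. For large $n$, Lemma 1(a) leaves at least $\varepsilon n/2$ nodes with
$$
\varepsilon/\sqrt n\le\beta_j\le\beta,\qquad\text{where }\beta=8\{2/(\alpha^3\varepsilon n)\}^{1/2}.
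$$
Apply Proposition 1 to these nodes, with $\kappa^2=\varepsilon^3/2$ and $k=\lfloor1/(C\beta)\rfloor$. ∎

Consider therefore a reduced model with fewer than $\exp(c\sqrt n\log n)$ free parameters, or with none of order $c\sqrt n$ or more. Whatever the data, a fitted distribution satisfying (1) has $|\eta^{0j}|<\varepsilon/\sqrt n$ for all but $\varepsilon n$ of the neighbours. This happens even if every two-factor parameter on the edges is nominally unconstrained.

### 4.2. Exchangeable binary variables

Suppose now that the variables in $\{0\}\cup J$ are binary and that the $X_j$, $j\in J$, are uniform. Suppose also that the logit of $X_0$ given $X_J$ is a function $\psi(i)$ of the number $i$ of neighbours at level 2, with
$$
|\psi(i)-\psi(i')|\le B\big(1+|i-i'|/\sqrt n\big),\qquad0\le i,i'\le n. \tag{10}
$$
This condition covers bounded logits, and linear logits with slope of order $n^{-1/2}$. By symmetry, $\eta^{0T}$ has a common value $\eta_m$ for all $T\subseteq J$ with $|T|=m$.

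In this setting the $\eta_m$ can be interpolated by holomorphic functions of $m$. The argument used for the Müntz–Szász theorem (Rudin, 1987, Ch. 15) then shows that zeros at orders proportional to $n$ would make the parameters of order $\sqrt n$ too small for (9).

**Proposition 3.** *For all $\alpha,\kappa,B>0$ there are $\varepsilon>0$ and $n_0$ with the following property. In the exchangeable binary setting above, suppose that $n\ge n_0$, that (1) and (10) hold, and that $|\eta_1|\ge\kappa/\sqrt n$. Then $\eta_m\ne0$ for some $m$ with $\varepsilon n\le m\le n/2$. In particular, the distribution has order at least $\varepsilon n$ and size at least $2^{\varepsilon n}$.*

*Proof.* Constants depend only on $\alpha,\kappa,B$, and $n$ is large throughout.

Code the levels of each neighbour as $\mp1$, and let $f_\ell(s)$ be the value of $F_\ell(x_J)$ when the codes sum to $s$. Extend $f_\ell$ to $n+2\mathbb Z$ by keeping it constant beyond $n$ and beyond $-n$. The log-probabilities of a binary variable are 1-Lipschitz functions of its logit, so (10) gives
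$$
|\log f_\ell(s+x)-\log f_\ell(s)|\le B\{1+\min(|x|,n)/\sqrt n\}. \tag{11}
$$
Since $f_\ell$ has mean one, $|\log f_\ell|\le B(1+\sqrt n)$.

For $\operatorname{Re}z>0$ and integer $x$, Cauchy's beta integral gives
$$
w_z(x):=\frac1\pi\int_{-\pi/2}^{\pi/2}(\cos y)^ze^{\mathrm ixy}\,dy=\frac{2^{-z}\,\Gamma(z+1)}{\Gamma\{1+(z+x)/2\}\,\Gamma\{1+(z-x)/2\}},
$$
where $\Gamma(\cdot)$ is now the gamma function. If $z$ is an integer of the same parity as $x$, this is the probability that a simple random walk is at $x$ after $z$ steps.

Fix a parity $u\in\{0,1\}$ and a small constant $c_1\le1/8$. Congruences below are modulo 2. For $|\zeta|\le c_1n$ and $s\equiv u$, define
$$
f_{\ell,\zeta}(s)=\sum_{x\equiv n-u}w_{n-\zeta}(x)f_\ell(s+x).
$$
If $\zeta=m$ is a nonnegative integer with $m\equiv u$ and $|s|\le m$, this is the value of $F_\ell$ given $m$ neighbours whose codes sum to $s$.

*Step 1: the functions $f_{\ell,\zeta}$ have no zeros.* For $|z-n|\le n/8$ and $|x|\le n/2$, Stirling's formula for the digamma function gives
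$$
\frac{\partial}{\partial z}\log w_z(x)=-\tfrac12\log(1-x^2/z^2)+O(1/n).
$$
Integrating from $n-u$ to $n-\zeta$, we find
$$
w_{n-\zeta}(x)=w_{n-u}(x)\exp\big[O\{c_1(1+x^2/n)\}\big],\qquad|x|\le n/2. \tag{12}
$$
Let $x_0$ be the largest $x\le n/2$ with $x\equiv n-u$. Since $w_{n-u}(x_0)\le e^{-x_0^2/(2n)}$, we have $|w_{n-\zeta}(x_0)|\le e^{-n/10}$ if $c_1$ is small.

For the tails, put $z=n-\zeta$ and use the recurrence $w_z(x+2)=w_z(x)(z-x)/(z+x+2)$. If $x\ge x_0$, then $|z+x|\le4x$, and
$$
\Big|\frac{z-x}{z+x+2}\Big|\le\Big(1-\frac{4x\operatorname{Re}z}{|z+x|^2}\Big)^{1/2}\le1-\frac n{10x}\le\Big(\frac x{x+2}\Big)^2 .
$$
As $w_z$ is even, $\sum_{|x|>n/2,\ x\equiv n-u}|w_{n-\zeta}(x)|\le ne^{-n/10}$. The series defining $f_{\ell,\zeta}(s)$ converges uniformly and is holomorphic in $\zeta$.

Combining this bound with (11), (12) and the sub-Gaussian tails of the random walk gives
$$
|f_{\ell,\zeta}(s)-f_{\ell,u}(s)|\le\{O(c_1)+o(1)\}f_\ell(s),
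$$
uniformly in $s$ and $\zeta$. By (11) and Jensen's inequality, $f_{\ell,u}(s)\ge e^{-2B}f_\ell(s)$. We can thus fix $c_1$ so that $|f_{\ell,\zeta}(s)/f_{\ell,u}(s)-1|\le1/2$. The principal logarithm of $f_{\ell,\zeta}(s)$ is then holomorphic in $\zeta$ and is $O(\sqrt n)$.

*Step 2: interpolation.* For $\operatorname{Re}\zeta\ge2$ and $|\zeta|\le c_1n$, put
$$
h(\zeta)=\sum_{s\equiv u}(-1)^{(s-u)/2}w_\zeta(s)\{\log f_{2,\zeta}(s)-\log f_{1,\zeta}(s)\}.
$$
We have $|w_\zeta(0)|\le1$, and two integrations by parts give $w_\zeta(s)=O(|\zeta|^2/s^2)$ for $s\ne0$. So $h$ is holomorphic inside this region, continuous up to its boundary, and $O(n^3)$. At integers $m\equiv u$ in the region, $|h(m)|=2^{-m}|\eta_m|$.

*Step 3: the effect of zeros.* Let $0<\varepsilon<c_1/5$, and suppose that $\eta_m=0$ whenever $\varepsilon n\le m\le n/2$. Put $r=c_1n/2$ and consider $h(z+2)$ on the half-disc $\operatorname{Re}z\ge0$, $|z|\le r$. It vanishes at the points $a=m-2$ with $m\equiv u$ and $\varepsilon n\le m\le r/2$. For these points,
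$$
\sum_a1/a\ge\tfrac12\log\{c_1/(5\varepsilon)\}.
$$
The function
$$
D_a(z)=\frac{a-z}{a+z}\cdot\frac{r^2+az}{r^2-az}
$$
is holomorphic on the half-disc, has modulus one on its boundary, and has there a single simple zero, at $a$. For $0<z<a\le r/2$,
$$
|D_a(z)|=\exp\{-2\operatorname{artanh}(z/a)+2\operatorname{artanh}(az/r^2)\}\le e^{-z/a}.
$$
Apply the maximum principle to $h(z+2)/\prod_aD_a(z)$. Doing this for both parities, we obtain
$$
|\eta_m|\le C_3n^3\,2^m(5\varepsilon/c_1)^{(m-2)/2},\qquad2<m<\varepsilon n, \tag{13}
$$
where $C_3$ does not depend on $\varepsilon$.

*Step 4: comparison with Proposition 1.* By symmetry, (2) and Lemma 1(a), every $\beta_j$ is at most $\beta=8\alpha^{-3/2}/\sqrt n$. Also $\sum_j\beta_j^2\ge\kappa^2$. Take $k=\lfloor1/(C\beta)\rfloor$, which is of exact order $\sqrt n$. For $m\ge k$ we have $\binom nm\beta^m\le(en\beta/k)^m\le C_4^m$. Thus (9) and (13) imply
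$$
2^{-Ck}\le\sum_{m=k}^{Ck}C_4^m|\eta_m|\le\frac{C_3n^3}{\varepsilon}\sum_{m\ge k}(C_5\sqrt\varepsilon)^m,
$$
with $C_5$ independent of $\varepsilon$. If $C_5\sqrt\varepsilon\le2^{-C-1}$, this is false for large $n$.

Hence some $\eta_m$ with $\varepsilon n\le m\le n/2$ is nonzero. It is shared by $\binom nm\ge2^m$ sets. ∎

A distribution of $n+1$ variables has order at most $n+1$ and size less than $2^{n+1}$. Only the value of $\varepsilon$ in Proposition 3 can therefore be improved.

## 5. Some examples

The *disconnected set parameterization* of Lupparelli et al. (2009) lists the disconnected sets so that no set precedes one of its proper subsets, and appends $V$ if necessary. Each effect is then computed in the first listed margin containing it. The examples show that this choice of margins may or may not avoid the lower bounds.

**Example 1.** Let $G$ be the star with centre $0$ and $n\ge2$ leaves. Take independent uniform binary leaves, and let $\psi(i)=(2i-n)/\sqrt n$. All one-way margins are uniform, and (10) holds with $B=2$. By the central limit theorem,
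$$
\sqrt n\,\eta^{0j}\longrightarrow8\,E\frac{e^Z}{(1+e^Z)^2}>0,
$$
where $Z$ is standard normal.

No disconnected set contains $0$, so all effects containing $0$ are computed in the full table. The only nonzero disconnected set parameters are
$$
\lambda^V_0=-\sqrt n,\qquad\lambda^V_{0j}=2/\sqrt n,\quad j\in J .
$$
There are $n+1$ of them. By Proposition 3, for large $n$ the same distribution has at least $2^{\varepsilon n}$ nonzero multivariate logistic parameters. By Proposition 2, every distribution in the star model with the same two-way margins has at least $\exp(c\sqrt n\log n)$.

**Example 2.** Add an isolated node $v$ to the star. The disconnected sets containing $0$ are now exactly the sets $M_T=\{0,v\}\cup T$, $T\subseteq J$. In any admissible ordering, $M_T$ is the first margin containing $0T$, because it is contained in all the others that do. Since $X_v$ is independent of the remaining variables,
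$$
\lambda^{M_T}_{0T}=\eta^{0T}\qquad\text{for all }T\subseteq J .
$$
For this graph, Propositions 1–3 therefore hold unchanged for the disconnected set parameters. Neither parameterization has a reduced model of polynomial size that contains a distribution with the two-way margins of Example 1 on $\{0\}\cup J$.

A connected graph with the same property is obtained by adding one more node adjacent to all the others, since this creates no new disconnected set.

## 6. Discussion

Lupparelli et al. (2009) observe that upward compatibility is usually in conflict with variation independence. The results above show that, for the multivariate logistic parameters, it is also in conflict with parsimony. The omitted parameters need not be large individually. Nevertheless, setting all of them to zero restricts the two-factor parameters, which are usually the ones of interest.

The bounds are asymptotic, and their constants come from a compactness argument. They give no reason to doubt reduced models for small tables, such as the six-way survey table analysed by those authors. They also rely on (1), and so do not cover very rare categories.

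Two questions remain open. The first is whether the rates $cn$ and $2^{cn}$ hold under the assumptions of Proposition 2 alone. Our proof of these rates uses exchangeability, uniform binary neighbours and condition (10). The second is whether another upward compatible parameterization can be sparse in the situation of Example 1. The log-mean linear parameters of Roverato, Lupparelli and La Rocca (2013) involve only one level of a binary response. The corresponding function $g_\ell$ need not have a zero, so the argument of Section 3 does not apply to them.
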